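# EXACT ANSWERS DO NOT REPLACE RANDOMNESS: COUNTING STATISTICAL QUERIES FOR AGNOSTIC GAUSSIAN RELU REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under standard Gaussian inputs, a recent deterministic statistical query (SQ) algorithm fits an arbitrarily biased ReLU of weight norm at most $W$ to squared loss $(1+\eta)\mathrm{OPT}_W+\varepsilon$. Its query count is a polynomial in $d$ and $\Lambda=(1+W^2)/\varepsilon$ whose degree grows with $1/\eta$. Standard SQ lower bounds do not show that this count is needed, because they stop applying at the algorithm's tolerance. For labels of second moment at most one, we prove two lower bounds that hold even with exact answers. For small fixed $\eta=\varepsilon$, every deterministic learner needs $d^{\Omega(\eta^{-1/2})}$ queries. For fixed $d,\eta$ and $W\ge1$, as $\varepsilon\to0$, it needs $\Omega(d\log\log\Lambda/\log\log\log\Lambda)$ queries. A new proper learner matches the second bound up to a factor depending only on $\eta$. Randomness breaks both bounds: $\mathrm{poly}(d/\eta)\log\log\log\Lambda$ queries suffice. For fixed $\eta$, both learners keep inverse tolerance and arithmetic cost polynomial. The first bound comes from a general theorem. For any known marginal and finite label set, $Q$ deterministic exact queries can be simulated, on a nearby label law, by $Q^2$ queries of inverse-polynomial tolerance.

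## 1 INTRODUCTION

Fitting one rectified linear unit (ReLU) to noisy data is among the simplest nonconvex learning tasks. Many algorithms for it see the data only through averages, such as moments and gradients. We ask how many averages are needed.

Formally, let $X\sim\mathcal N(0,I_d)$, let $Y$ be any label with $\mathbb EY^2\le1$, and set

$$f_{w,b}(X)=(w^TX+b)_+,\qquad R(f)=\mathbb E(Y-f(X))^2,\qquad N=\inf_{\|w\|\le W,\ b\in\mathbb R}R(f_{w,b}).\tag{1}$$

The target, for $0<\eta,\varepsilon\le1/2$, is

$$R(\widehat f)\le(1+\eta)N+\varepsilon.\tag{2}$$

A learner is *proper* if its output is a ReLU with $\|w\|\le W$. We write

$$\Lambda=(1+W^2)/\varepsilon,\qquad L=4+\log\log\Lambda.$$

Anonymous (2027) attains (2) with a deterministic proper SQ algorithm. That work accounts separately for query count, inverse tolerance, and arithmetic cost. Each is polynomial for fixed $\eta$, and the query count is $(d\Lambda/\eta)^{O(\eta^{-2})}$. Its Appendix G.3 shows that query count and inverse tolerance cannot *both* have exponents independent of $\eta$.

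This leaves the query count open. The usual SQ lower bounds require either many queries or a small tolerance, and the algorithm already uses a small tolerance. Bounds that count answer transcripts also vanish as the tolerance tends to zero. There is a reason for this difficulty: one exact query identifies a noiseless parity, and exact queries with random bits can generate samples.

### 1.1 Our Results

The first theorem shows that a deterministic learner needs a growing dimension exponent at every tolerance. Both lower bounds allow improper outputs and unlimited computation.

**Theorem 1.1** (Dimension). *There are $c,\eta_0>0$ with the following property. Let $W=1$ and $d^{-2}\le\eta=\varepsilon\le\eta_0$. Suppose a learner uses at most $r$ random bits and $Q\ge1$ exact queries, and attains (2) with probability $2/3$ for every law of labels in $\{-1,1\}$. Then*

$$2^rQ\ge(2d\sqrt\eta)^{c/\sqrt\eta}.$$

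Thus a deterministic learner needs $d^{\Omega(\eta^{-1/2})}$ queries for fixed $\eta$, and $2^{\Omega(d)}$ queries for $\eta=d^{-2}$. The next bound comes from large negative biases and applies to every approximation factor.

**Theorem 1.2** (Accuracy). *Let $W\ge1$, $\varepsilon\le1/16$, and $\Gamma\ge1$, and let $\Lambda$ exceed an absolute constant. A deterministic learner that attains risk $\Gamma N+\varepsilon$ whenever $\mathbb EY^2\le1$ needs at least*

$$\frac{c\,dL}{\log(\Gamma dL)}$$

*exact queries.*

This slow growth is the correct order, and both lower bounds fail with unrestricted randomness.

**Theorem 1.3** (Proper learners with few queries). *In the model (1), with $W>0$ and $\mathbb EY^2\le1$, there are two proper learners attaining (2) with inverse tolerance and arithmetic cost $\mathrm{poly}_\eta(d,\Lambda)$:*

*(a) a deterministic learner with $(2d)^{O(\eta^{-2})}+\mathrm{poly}(1/\eta)\,dL/\log L$ queries;*

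*(b) a randomized learner with $\mathrm{poly}(d/\eta)\log L$ queries and success probability $2/3$.*

Here $\mathrm{poly}$ has absolute constants and exponents, while those of $\mathrm{poly}_\eta$ may depend on $\eta$. In the range of Theorem 1.2, once $\Lambda$ is large in terms of $d$ and $\eta$, the optimal deterministic query count is therefore

$$\Theta_\eta\!\left(\frac{d\log\log\Lambda}{\log\log\log\Lambda}\right).$$

Theorem 1.1 follows from a statement that involves neither ReLUs nor Gaussians.

**Theorem 1.4** (Removing exact answers). *Fix a known input marginal $\mathcal P$, a set of $m$ labels, and $0<\delta\le1$. Let $\mathcal A$ be a deterministic algorithm that makes at most $Q$ exact queries on every law with marginal $\mathcal P$. There is a deterministic algorithm $\mathcal A'$, not necessarily computationally efficient, that makes at most $Q^2$ queries of tolerance*

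$$\tau=\frac{\delta^2}{32mQ^4}$$

*and has the following property. For every such law $\mathcal D$ and all valid answers, $\mathcal A'$ returns the output of $\mathcal A$ on some law $\mathcal D'$ with marginal $\mathcal P$ and $d_{\rm TV}(\mathcal D,\mathcal D')\le\delta$.*

An agnostic learner must also succeed on $\mathcal D'$. For a loss in $[0,1]$, the simulation increases excess risk by at most $2\delta$. Ordinary distribution-specific SQ lower bounds therefore become query lower bounds for deterministic agnostic learners with exact answers. Parities under the uniform law require $2^{\Omega(d)}$ such queries, by Kearns (1998). Gaussian halfspaces require $d^{\Omega(1/\varepsilon^2)}$ for small fixed $\varepsilon$, by Diakonikolas et al. (2021c).

### 1.2 Main Ideas

An exact query can hide information in its low-order digits or on a very small set of inputs. Our simulator queries a well-conditioned $L^1$ basis for the span of all queries so far. It assigns labels itself on the small set where this basis is large. The Hahn–Banach theorem extends the earlier answers to each new query, so errors add rather than multiply. The accumulated error is then realized as label noise.

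For the accuracy bound, a rarely active ReLU concentrates its squared mass near one point, which can lie anywhere up to distance about $\sqrt{\log\Lambda}$ from the origin. The learner must find this point. The upper bounds show that no other step has a query cost depending on $\Lambda$. After locating the point, $O(d)$ queries reach the noise scale. What remains is to maximize a polynomial on a sphere. The deterministic learner reads all its coefficients, and the randomized learner sketches them.

### 1.3 Related Work

Table 1 compares query counts.

Table 1: Query counts for (2) under Gaussian inputs. All listed algorithms are proper, with polynomial inverse tolerance for fixed $\eta$. The dimension barriers take $\eta=\varepsilon$ small and fixed; the first is restated for relative error. The last row uses the range of Theorem 1.2.

| Work | Setting | Queries |
|---|---|---|
| **Algorithms** | | |
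| Anonymous (2027) | Deterministic | $(d\Lambda/\eta)^{O(\eta^{-2})}$ |
| This work | Deterministic | $(2d)^{O(\eta^{-2})}+\mathrm{poly}(1/\eta)dL/\log L$ |
| This work | Randomized | $\mathrm{poly}(d/\eta)\log L$ |
| **Barriers** | | |
| Diakonikolas et al. (2021c) | Tolerance at least $d^{-c/\sqrt\eta}$ | $2^{d^{\Omega(1)}}$ |
| This work | Deterministic; any tolerance | $d^{\Omega(\eta^{-1/2})}$ |
| This work | Deterministic; any tolerance | $\Omega(dL/\log(dL))$ |

**Precision and randomness.** Feldman (2017) characterizes deterministic and randomized SQ complexity at a given tolerance. For search problems, his bounds lose factors polynomial in $1/\tau$, so they do not address exact answers. Abbe et al. (2021) simulate arbitrary sample-based learners using precise batch gradients and random bits. The cost of determinism for exact linear measurements has been studied in sketching (Nelson et al., 2012; Chakrabarti & Stoeckl, 2021). Diakonikolas et al. (2025) count pointwise label queries for biased ReLUs, which is a different resource.

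**Borrowed tools.** The hard family in Theorem 1.1 is due to Diakonikolas et al. (2021c); the extension to exact answers is new. Guo & Vijayaraghavan (2025) introduced nonlinear label information for arbitrary bias. From Anonymous (2027) we take label-weighted moments, the target of transverse energy $O(N+\varepsilon)$, the plane given by one correlation vector, and the use of a spare direction to preserve the weight norm.

Our filter adapts SIFT (Diakonikolas et al., 2021a), and our randomized cell search is an $\ell_1$ form of the method of Indyk et al. (2011). Lemma B.1 is a sharpness estimate in the sense of Wang et al. (2023). The last step combines spectral dimension reduction (Diakonikolas et al., 2021b) with random-sign sketches (Alon et al., 1999).

## 2 PRELIMINARIES

**Notation.** Unless specified otherwise, norms are Euclidean for vectors and $L^2$ for random variables. A ReLU is *feasible* if $\|w\|\le W$. A nonconstant ReLU has the form $f=a(v^TX-t)_+$ with $a>0$ and $\|v\|=1$. Put $p=\overline\Phi(t)$ and $A_t=\mathbb E(\zeta-t)_+^2$, where $\zeta$ is standard normal. The absolute constants $c,C$ may change between occurrences.

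**Queries and arithmetic.** A query is a measurable $q(X,Y)\in[-1,1]$. A valid answer is within $\tau$ of $\mathbb Eq$, and *exact* means $\tau=0$. If $\mathbb E\varphi^2\le V$, clipping $\varphi$ at $2V/s$ changes its mean by at most $s/2$. One query therefore estimates the mean of any function with polynomial second moment to inverse-polynomial accuracy. The upper bounds count real-arithmetic operations. Eigenvectors and low-dimensional Gaussian integrals are computed to inverse-polynomial accuracy, and the tests below leave slack for these errors.

**Gaussian tails.** For $t\ge1$, conditionally on $\zeta>t$, the variable $t(\zeta-t)$ has density proportional to $e^{-x-x^2/(2t^2)}$ on $x>0$. Together with elementary bounds for $t\le1$, this gives

$$a^2p\le C(1+t_+^2)\|f\|^2,\qquad ce^{-t^2}\le A_t\le e^{-t^2/2}\quad(t\ge0).\tag{3}$$

Also $\overline\Phi(t')\asymp\overline\Phi(t)$ when $t\ge1$ and $|t'-t|=O(1/t)$.

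Let $\pi$ be the law reweighted by $f^2/\|f\|^2$. Under $\pi$, the component $P_{v^\perp}X$ remains standard Gaussian. For $t\ge1$ and every unit $y$,

$$\mathbb E_\pi(v^TX-t)^4\le C/t^4,\qquad \mathbb E_\pi\big(y^T(X-tv)\big)^4\le C.\tag{4}$$

**Transverse expansion.** For a subspace $H$, put $Z=P_HX$ and $J_H=a^2p\|P_{H^\perp}v\|^2$. Let $u$ be the direction of $P_{H^\perp}v$. Expand $f=\sum_jc_j(Z)h_j(u^TX)$ in normalized Hermite polynomials. Then $\sum_jj\|c_j\|^2=J_H$, so

$$\sum_{j>k}\|c_j\|^2\le J_H/(k+1)\qquad(k\ge0).\tag{5}$$

## 3 REMOVING EXACT ANSWERS

We use Auerbach's lemma: a finite-dimensional normed space has a basis of unit vectors $b_j$ such that every $h=\sum_jc_jb_j$ satisfies $|c_j|\le\|h\|$.

*Proof of Theorem 1.4.* Set

$$\kappa=\delta/2,\qquad M=mQ^2/\kappa,\qquad\beta=\kappa/(8Q),$$

so that $QM\tau=\beta$. Let $\omega$ be the product of $\mathcal P$ and the uniform label law. Since $\mathcal P$ is known, we may subtract from each query its average over labels. Let $V_i\subset L^1(\omega)$ be the span of the first $i$ centered queries. Functionals on $V_i$ carry the dual norm.

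After $i$ queries, the simulator maintains three objects.

1. A set $G_i$ of inputs with $\mathcal P(G_i^c)\le i\kappa/Q$, on which an Auerbach basis of $V_i$ is bounded by $M$.
2. A known conditional label law on $G_i^c$. Using it there, and the true conditional law on $G_i$, defines a law $\mathcal D_i$.
3. A linear functional $A_i$ on $V_i$ that agrees with the answers given to $\mathcal A$ and satisfies

$$\|A_i-(1-\kappa)\mathbb E_{\mathcal D_i}\|\le4i\beta.\tag{6}$$

Initially $V_0=\{0\}$ and $G_0$ is the whole input space. For any measurable $E\subset G_i$, the at most $i$ queries $b_j\mathbf 1_E/M$ estimate the functional $h\mapsto\mathbb E_{\mathcal D}[h\mathbf 1_E]$ on $V_i$ to error $QM\tau=\beta$.

*The invariant gives an exact transcript.* By (6) and Hahn–Banach, the difference in (6) equals $h\mapsto\mathbb E_\omega[\psi h]$ for some $|\psi|\le\kappa/2$. Subtract the label average of $\psi$. This does not change the functional on centered functions, and now $|\psi|\le\kappa$. Hence

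$$\mathcal D'=(1-\kappa)\mathcal D_i+(\kappa+\psi)\,\omega$$

is a probability law with marginal $\mathcal P$. It satisfies $\mathbb E_{\mathcal D'}=A_i$ on $V_i$, and its distance from $\mathcal D$ is at most $2\kappa=\delta$. At every step, therefore, $\mathcal A$ has received the exact answers of an admissible law. In particular, it halts within $Q$ queries.

*Maintaining the invariant.* When query $i$ arrives, choose an Auerbach basis of $V_i$ and put $F(x)=\sum_{j,y}|b_j(x,y)|$. Then $\mathbb E_{\mathcal P}F\le mQ$, so the set $E=G_{i-1}\cap\{F>M\}$ has measure at most $\kappa/Q$. Set $G_i=G_{i-1}\setminus E$.

Use the *old* basis to estimate $h\mapsto\mathbb E_{\mathcal D}[h\mathbf 1_E]$ on $V_{i-1}$. Choose any conditional label law on $E$ whose functional is within $\beta$ of this estimate. One exists, since the true law qualifies. This defines $\mathcal D_i$, and $\|\mathbb E_{\mathcal D_i}-\mathbb E_{\mathcal D_{i-1}}\|\le2\beta$ on $V_{i-1}$.

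Next query the *new* basis on $G_i$ and add the known contribution of $G_i^c$. This gives a functional $\widehat A$ within $\beta$ of $\mathbb E_{\mathcal D_i}$ on $V_i$. The known functional $A_{i-1}-(1-\kappa)\widehat A$ has norm at most $(4i-1)\beta$ on $V_{i-1}$. Extend it to $V_i$ with the same norm, and add $(1-\kappa)\widehat A$ to obtain $A_i$. Then $A_i$ extends $A_{i-1}$ and satisfies (6). Answer the query using $A_i$.

Step $i$ makes at most $2i-1$ queries, for a total of at most $Q^2$. □

## 4 LOWER BOUNDS AT EVERY TOLERANCE

### 4.1 The Dimension Exponent

Diakonikolas et al. (2021c, Table 2 of the arXiv version) prove the following. There is a constant $0<c_0\le1/2$ such that every polynomial $P$ of degree less than $k$ has $\mathbb E|P(\zeta)-\zeta_+|\ge c_0/k$. By duality, some $\psi:\mathbb R\to[-1,1]$ is orthogonal to all these polynomials and satisfies

$$\mathbb E[\psi(\zeta)\zeta_+]\ge\rho:=c_0/k.$$

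*Proof of Theorem 1.1.* First let $r=0$. Take $k=\lfloor c_0/(2\sqrt\eta)\rfloor$, so that $\eta\le\rho^2/4$. For a unit $u$, let $\mathcal D_u$ have labels in $\{-1,1\}$ with conditional mean $\psi_u(X)=\psi(u^TX)$. The feasible ReLU $f=2\rho(u^TX)_+$ has risk at most $1-2\rho^2$.

Apply Theorem 1.4 with $\delta=\rho^2/64$. On $\mathcal D_u$, the simulator returns the learner's output for a law $\mathcal D'$ whose conditional mean is within $2\sqrt\delta$ of $\psi_u$ in $L^2$. The risk of $f$ changes by at most $4\sqrt\delta\|f\|\le\rho^2$. Thus the output has risk at most $1-\rho^2+2\eta\le1-\rho^2/2$ on $\mathcal D'$. Clip it to $[-1,1]$, obtaining $h$. Its risk on $\mathcal D_u$ is at most $1-\rho^2/2+4\delta$, and hence

$$\langle h,\psi_u\rangle\ge\rho^2/8\ge\tau.\tag{7}$$

Now answer the simulator according to independent uniform labels. This fixes its queries $q_i$ and its clipped output $h$. Put $g_i=(q_i(\cdot,1)-q_i(\cdot,-1))/2$. For each $u$, either some $|\langle g_i,\psi_u\rangle|$ exceeds $\tau$, or all answers are valid for $\mathcal D_u$ and (7) holds. Averaging over a uniform unit $u$ gives

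$$\tau^2\le(Q^2+1)\sup_{\|g\|\le1}\mathbb E_u\langle g,\psi_u\rangle^2.$$

The supremum is the operator norm of $\mathbb E_u[\psi_u\otimes\psi_u]$. Hermite expansion gives $|\langle\psi_u,\psi_{u'}\rangle|\le|u^Tu'|^k$, so the Hilbert–Schmidt norm of this operator is at most

$$\big(\mathbb E_{u,u'}(u^Tu')^{2k}\big)^{1/2}\le(2k/d)^{k/2}.$$

Since $\tau=ck^{-4}Q^{-4}$, we obtain $Q^{10}\ge ck^{-8}(d/2k)^{k/2}$. Moreover $d/2k\ge2d\sqrt\eta\ge2$. For small enough $\eta_0$, it follows that $Q\ge2(2d\sqrt\eta)^{k/40}$.

For general $r$, run every seed, clip the outputs, and select the best using one exact risk query each. This is a deterministic learner with at most $2^{r+1}Q$ queries. □

### 4.2 The Cost of Rare Activations

*Proof of Theorem 1.2.* For $z=tv$ with $t\ge1$, put $g_z=(v^TX-t)_+/\sqrt{A_t}$. Suppose $\|z-z'\|\ge C_2$, for a large constant $C_2\ge2$. By (4), each of the densities $g_z^2$ and $g_{z'}^2$ gives mass at most $1/16$ to the far side of the hyperplane bisecting $z$ and $z'$. Cauchy–Schwarz on the two sides gives $\langle g_z,g_{z'}\rangle\le1/2$. The functions $f_z=4\sqrt\varepsilon\,g_z$ therefore satisfy

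$$\|f_z\|^2\le1,\qquad16\varepsilon\le\|f_z-f_{z'}\|^2\le32\varepsilon.\tag{8}$$

By (3), $f_z$ is feasible for $t\le\frac12\sqrt{\log\Lambda}$. Take a maximal $C_2$-separated subset of the ball of this radius, and remove its at most one point of norm below one. A volume comparison shows that the resulting set $\mathcal Z$ has $\log|\mathcal Z|\ge cdL$.

Let $\mathcal D_z$ be the law with $Y=f_z(X)$. Mixtures of these laws keep the Gaussian marginal and the moment bound. Put $\delta=1/(32\Gamma)$ and $s=\lceil Q/\delta\rceil$. The adversary keeps a set of live points and, for each, a mixture $\mathcal D_z'$ exactly consistent with every answer so far. Initially all points are live and $\mathcal D_z'=\mathcal D_z$.

For a new query, let $a_z$ be its mean under $\mathcal D_z'$. If the live values coincide, return their common value. Otherwise rescale them to have minimum $0$ and maximum $1$. Split $[0,1]$ into $s$ equal intervals and keep the points in the most populated one. Let $a^*$ be their largest value, and answer $(1-1/s)a^*$.

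For a retained $z$, the number $(s-1)(a^*-a_z)$ lies in $[0,1]$. It is therefore the query mean under some mixture of the two extreme laws. Replace a $1/s$ fraction of $\mathcal D_z'$ by that mixture. The new law gives exactly the announced answer, and it preserves all earlier answers by linearity.

After $Q$ queries, at least $|\mathcal Z|s^{-Q}$ points are live. Each $\mathcal D_z'$ gives weight at least $1-\delta$ to $\mathcal D_z$, so by (8) its optimum is at most $32\delta\varepsilon=\varepsilon/\Gamma$. The common output $h$ must then satisfy $(1-\delta)\|h-f_z\|^2\le2\varepsilon$, and so $\|h-f_z\|<2\sqrt\varepsilon$. By (8), at most one point can be live. Hence $Q\log(33\Gamma Q)\ge cdL$, which implies the theorem. □

## 5 A PROPER LEARNER WITH FEW QUERIES

Put $e=\varepsilon/C_0$ for a large constant $C_0$. We may assume $|Y|\le M=\mathrm{poly}(\Lambda)$. Indeed, for feasible $f$ with $b\le3$, Hölder's inequality shows that clipping $Y$ at $M$ changes $\mathbb EYf$ by at most $C(W+1)M^{-1/2}$. Up to error $e$, clipping thus subtracts the same nonnegative constant from all these risks. Every ReLU of risk at most $2$ has $b\le\|f\|\le3$. A guarantee for the clipped labels therefore transfers with additive loss $O(e)$.

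Let $n=N+e$ and $B=\mathbb EY^2$. Fix a nonconstant feasible $f_*=a(v^TX-t)_+$ with $R(f_*)\le n$, and write

$$A=\|f_*\|^2,\qquad\rho=\mathbb E[Yf_*]/\sqrt{AB}.$$

It suffices to list a candidate of risk at most $(1+\eta)n$. Unless zero is such a candidate, $B>e$ and $2\mathbb EYf_*-A\ge\eta B/2$. Together with (3), this gives

$$\rho^2\ge\max\Big\{\frac\eta2,\frac A{4B}\Big\},\qquad A\ge\frac{\eta^2e}{16},\qquad t\le t_{\max}:=C\sqrt{\log(\Lambda/\eta)}.\tag{9}$$

We assume (9) from now on.

### 5.1 Locating a Rare Activation

**Lemma 5.1** (Location). *Given $\rho_0\in[\sqrt{\eta/2},1/2]$, one can list $\mathrm{poly}(1/\rho_0)$ triples $(U,\theta,T)$. Each consists of a subspace of dimension at most $C/\rho_0^2$, a unit vector $\theta\in U$, and a number $T\in[1,t_{\max}]$. If $t\ge1$ and $\rho\ge\rho_0$, one triple satisfies*

$$t\|P_{U^\perp}v\|\le\frac C\rho,\qquad\max\{\|v-\theta\|,|t-T|\}\le\frac K{2T},\qquad K=(C/\rho_0)^C.\tag{10}$$

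*The deterministic query count is $\mathrm{poly}(d/\eta)+\mathrm{poly}(1/\eta)dL/\log L$. With failure probability $1/20$, a randomized version uses $\mathrm{poly}(d/\eta)\log L$ queries.*

*Proof sketch.* The law reweighted by $Y^2$ has a cluster near $tv$. One-dimensional searches enclose it in a box whose size does not depend on $\Lambda$. A filter confines the remaining uncertainty to a few directions, and further searches give $\theta$ and $T$. Appendix A contains the proof. □

### 5.2 Reaching the Noise Scale

A *template* over a subspace $H$ is a function

$$F(Z,\zeta)=(w^TZ+w_0\zeta+b)_+,\qquad w\in H,\quad\|w\|^2+w_0^2\le W^2.$$

Each unit $u\perp H$ gives a feasible ReLU $F_u=F(P_HX,u^TX)$. When $H=\mathbb R^d$, we require $w_0=0$ and omit $u$. For every $H$, the comparator arises from a template $F_*$ and a direction $u_*$.

**Lemma 5.2** (Templates). *Let $0<\gamma\le1/2$. Two calls to Lemma 5.1 and $O(d)$ further queries give a list of pairs $(H,F)$, one of which satisfies*

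$$\|F-F_*\|\le\gamma\sqrt n,\qquad J_H\le\overline Kn.\tag{11}$$

*Here $\overline K\ge1$ is known and independent of $\gamma$. One may take either (a) $\overline K=C$ with list size $(\eta\gamma)^{-O(1/\eta)}$, or (b) $\overline K=\mathrm{poly}(1/\eta)$ with list size $\mathrm{poly}(1/(\eta\gamma))$.*

*Proof sketch.* If $A=O(n)$, (10) is already accurate enough. Otherwise $d+1$ local correlations determine $f_*$ to error $O(\sqrt n)$. In both cases, a fine grid is thinned to a short list without further queries. See Appendix B. □

### 5.3 Choosing the Last Direction

**Lemma 5.3** (Polynomial maximization). *Let $P(u)=\sum_{j=1}^k\langle\mathsf T_j,u^{\otimes j}\rangle$ on $\mathbb R^d$, where the tensors are symmetric and $\sum_j\|\mathsf T_j\|_F^2\le D^2$. From linear measurements of the entries, one can find a unit $u$ with $P(u)\ge\max_{\|u'\|=1}P(u')-C\gamma D$. It suffices to use $kd^k$ measurements deterministically, or $d\,\mathrm{poly}(k/\gamma)$ measurements with success probability $9/10$. The arithmetic cost is $d^{O(k)}2^{\mathrm{poly}(k/\gamma)}$, and $D$ need not be known.*

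Appendix C gives the proof.

---

**Algorithm 1** Proper SQ learner with few queries, version (a) or (b)

**Require:** SQ access; $d,W,\eta,\varepsilon$; $\mathbb EY^2\le1$.

1. Clip the labels and estimate $B$. If the estimate is below $2e$, return zero.
2. Take $\overline K$ from Lemma 5.2. Set $\gamma=c\eta/\overline K$ and $k=\lceil\gamma^{-2}\rceil$.
3. List templates using Lemmas 5.1 and 5.2.
4. For each template $F$, apply Lemma 5.3 to (12) and record $F_u$.
5. Estimate the risks of zero and all recorded ReLUs to error $e$. Return one with smallest estimate.

---

*Proof of Theorem 1.3.* Consider a pair satisfying (11), and expand $F=\sum_jc_j(Z)h_j(\zeta)$. By (5) and the triangle inequality,

$$\|F-c_0\|\le2\sqrt{\overline Kn},\qquad\Big\|\sum_{j>k}c_jh_j\Big\|\le2\gamma\sqrt{\overline Kn},\qquad\|Y-c_0\|\le4\sqrt{\overline Kn}.$$

Let $\mathbf h_j$ be the normalized Hermite tensor of $P_{H^\perp}X$, so that $\langle\mathbf h_j,u^{\otimes j}\rangle=h_j(u^TX)$ for unit $u\perp H$. For $1\le j\le k$, set

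$$\mathsf T_j=\mathbb E[Yc_j(Z)\mathbf h_j]=\mathbb E[(Y-c_0)c_j(Z)\mathbf h_j].\tag{12}$$

Each linear measurement of these tensors is one query. Cauchy–Schwarz gives $\|\mathsf T_j\|_F\le\|Y-c_0\|\|c_j\|$, so Lemma 5.3 applies on $H^\perp$ with $D=8\overline Kn$. For every unit $u\perp H$,

$$\big|R(F_u)-\|Y-c_0\|^2-\|F-c_0\|^2+2P(u)\big|\le2\gamma D.$$

The chosen direction therefore satisfies

$$R(F_u)\le R(F_{u_*})+C\gamma D\le(1+\gamma)^2n+C\gamma\overline Kn\le(1+\eta)n.$$

Selection and clipping add $O(e)$, which proves (2).

In version (a), $k=O(\eta^{-2})$, so steps 4–5 make $(2d)^{O(\eta^{-2})}$ queries. In version (b), they make $d\,\mathrm{poly}(1/\eta)$ queries. Only the two location calls and the search for the useful template must succeed, so the failure probability is at most $1/5$. Adding the cost of Lemma 5.1 gives both query bounds. For fixed $\eta$, all grids, query moments, and inverse accuracies are polynomial in $d$ and $\Lambda$. □

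## 6 CONCLUSION

For Gaussian ReLU regression with $\mathbb EY^2\le1$, a deterministic approximation scheme needs a query count whose dimension exponent grows with $1/\eta$, however precise its oracle is. Its dependence on $\Lambda$ can be reduced from polynomial to $\log\log\Lambda/\log\log\log\Lambda$, and no further. Random bits make the query count fully polynomial.

Our improvements concern query count; inverse tolerance and arithmetic cost still have exponents depending on $\eta$. We do not close the gap between the dimension exponents $\eta^{-1/2}$ and $\eta^{-2}$, and we do not show that the factor $\log L$ is necessary for randomized learners.

## AI USE STATEMENT

This manuscript and its proofs were produced by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Sections 3–4 contain the full lower-bound proofs. Appendices A–C prove the three lemmas used for Theorem 1.3.

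## A LOCATING THE ACTIVATION

### A.1 Cells and Boxes

**Lemma A.1.** *Let $x_1,\dots,x_s\ge0$ have sum at most one, with $s\ge16$, and let $0<\alpha,\delta'\le1/2$. Linear measurements of inverse-polynomial accuracy yield at most $2/\alpha$ indices, including all with $x_i\ge\alpha$. It suffices to use $O(\alpha^{-2}\log s/\log\log s)$ measurements deterministically, or $O(\alpha^{-1}\log(1/(\alpha\delta'))\log\log s)$ with failure probability $\delta'$.*

*Proof.* To *test* a set, estimate its mass to error $\alpha/4$ and keep it if the estimate is at least $3\alpha/4$. At most $2/\alpha$ disjoint sets can pass.

For the deterministic search, put $\beta=1/(4\sqrt{\log s})$ and start by testing $[1,s]$. For a retained interval of length $\lambda\ge1$, estimate its weighted mean index to error $\beta\lambda/2$. Cut at distance $\beta\lambda$ on each side of the estimate, and test the three pieces.

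The middle piece has length at most $2\beta\lambda$. A retained outer piece has mass at least $\alpha/2$, all at distance at least $\beta\lambda/2$ from the true mean. Mass at least $\alpha\beta/4$ must then lie on the other side of the mean, and hence outside that piece. A chain of retained intervals therefore has at most $4/(\alpha\beta)$ outer steps and $1+\log s/\log(1/2\beta)$ middle steps. Each level costs $O(1/\alpha)$ measurements. Intervals of length below one contain a single index.

For the randomized search, fix $i$ with $x_i\ge\alpha$ and a small constant $\delta_0$. Keep each index independently with probability $\delta_0\alpha/2$. With probability at least $\delta_0\alpha/4$, index $i$ is kept and the other retained mass is at most $\delta_0x_i$.

Suppose the other retained mass is at most $\delta x_i$. Give the retained indices independent uniform tags in $\{1,\dots,\lfloor1/(4\delta)\rfloor\}$. The weighted mean tag is within $1/4$ of the tag of $i$, so two measurements identify that tag. Keep only indices with this tag. By Markov's inequality, the other mass falls to $\delta^{3/2}x_i$ except with probability $8\sqrt\delta$. These failure probabilities sum to at most $1/2$.

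After $O(\log\log s)$ rounds, $\delta\le1/(4s)$, and the mean index identifies $i$. Repeat the experiment $O(\alpha^{-1}\log(1/(\alpha\delta')))$ times and test the outputs. □

**Lemma A.2.** *Let $\mu\ge\alpha\nu$ be probability laws, with query access to $\mu$. Let $\xi_1,\dots,\xi_r$ be known linear forms, and suppose $\mathbb E_\nu(\xi_j-z_j)^2\le1$ for unknown $|z_j|\le s$. Using $r$ calls to Lemma A.1 on $O(1+s)$ cells and $O(r/\alpha^2)$ further queries, one can list $O(1/\alpha)$ boxes of side at most $C\sqrt r/\alpha$. One of them contains $(z_j)_j$ and has $\nu$-mass at least $3/4$.*

*Proof.* Put $h=2\sqrt r$. By Chebyshev's inequality, the cube $\{|\xi_j-z_j|\le h\text{ for all }j\}$ has $\nu$-mass at least $3/4$. Cover $[-s-h,s+h]$ by disjoint cells of length $2h$. Each side of the cube meets at most two cells, so one has $\mu$-mass at least $3\alpha/8$.

For each coordinate, find the heavy cells, widen them by $2h$ on both sides, and merge overlaps. This gives $O(1/\alpha)$ disjoint intervals of length $O(h/\alpha)$, one containing the side of the cube. Form products one coordinate at a time, discarding those whose estimated mass is below $\alpha/2$. The surviving products are disjoint, so there are $O(1/\alpha)$ at each step. The product containing the cube always survives. □

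### A.2 Proof of Lemma 5.1

**A cluster of squared labels.** Let $\mu$ and $\pi$ be the joint law reweighted by $Y^2/B$ and $f_*^2/A$. Since $Y$ is bounded and $B\ge e$, we can query $\mu$. On $\{f_*>0\}$, put $\xi=|Y|\sqrt A/(f_*\sqrt B)$. Then $\mathbb E_\pi\xi\ge\rho$ and $\mu\ge\xi^2\pi$.

Some $s>0$ satisfies $sq^{3/4}\ge\rho/4$, where $q=\pi(\xi\ge s)$. Otherwise,

$$\mathbb E_\pi\xi<\int_0^\infty\min\{1,(\rho/4s)^{4/3}\}\,ds=\rho.$$

Let $\nu=\pi(\,\cdot\mid\xi\ge s)$, and let $\sigma^2\ge1$ be the largest power of two not exceeding $q^{-1/2}$. Since $\mu\ge s^2q\,\nu$, and by Cauchy–Schwarz,

$$\mu\ge\alpha\nu\ \text{ with }\ \alpha=\rho^2\sigma^2/16,\qquad\mathbb E_\nu h^2\le2\sigma^2(\mathbb E_\pi h^4)^{1/2}\ \text{ for all }h.\tag{13}$$

Put $z=tv$ and $\alpha_0=\rho_0^2/16\le\alpha$. By (4), there is a constant $C_1\ge1$ with $\mathbb E_\nu(y^T(X-z))^2\le C_1\sigma^2\|y\|^2$ for all $y$. Also $\sigma^2\le16/\rho^2\le1/\alpha_0$, since $\alpha\le1$. The algorithm tries each power of two in $[1,1/\alpha_0]$, and uses $\alpha_0$ in every box search.

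Apply Lemma A.2 to the coordinates of $X/(\sqrt{C_1}\sigma)$. Every resulting box has radius at most $D_0=\mathrm{poly}(d/\rho_0)$ in the original units. We process all boxes and analyze the useful one.

**Filtering.** Put $m=\lceil32/\alpha_0\rceil$. If $m\ge d$, take $U=\mathbb R^d$ and skip this step. Otherwise let $x_0$ be the box center, $x=X-x_0$, and $\Theta=32C_1\sigma^2$. Start with the weight $\omega$ equal to the indicator of the box.

With $O(d^2)$ queries, estimate $\Sigma=\mathbb E_\mu[\omega xx^T]$ by a matrix satisfying $\Sigma\preceq\widetilde\Sigma\preceq\Sigma+I$. Let $(\lambda_i,e_i)$ be its eigenpairs in decreasing order. Stop if $\lambda_m\le\Theta$. Otherwise set

$$\Xi=\sum_{i\le m}\lambda_i^{-1/2}e_ie_i^T,\qquad\omega\leftarrow\omega\,(1-\|\Xi x\|^2/D_0^2),$$

and repeat. The weight remains in $[0,1]$.

Before each update, $\mathbb E_\mu[\omega\|\Xi x\|^2]\ge m/2$. The matrix $\mathbb E_\nu[\omega(\Xi x)(\Xi x)^T]$ has norm at most $1/\alpha$. In a unit direction $y$ orthogonal to $\Xi(z-x_0)$, we have $y^T\Xi x=(\Xi y)^T(X-z)$, so its quadratic form is at most $C_1\sigma^2/\Theta=1/32$. Its trace is therefore at most $1/\alpha+m/32\le m/16$.

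Thus each update removes $\mu$-mass at least $m/(2D_0^2)$, and at most one eighth as much $\nu$-mass. The process stops within $2D_0^2$ updates, with $\mathbb E_\nu\omega\ge3/4-1/8$. At that point, every unit $y\perp e_1,\dots,e_m$ satisfies

$$\tfrac12\big(y^T(z-x_0)\big)^2\le2\Theta/\alpha+2C_1\sigma^2\le C/\rho^2.$$

Hence $U=\operatorname{span}(x_0,e_1,\dots,e_m)$ satisfies the first bound in (10).

**Direction and threshold.** Apply Lemma A.2 to scaled orthonormal coordinates of $U$. One box center $\widehat z\in U$ has $\|\widehat z-z\|\le K_1$, where $1\le K_1=\mathrm{poly}(1/\rho_0)$. Let $\theta$ be its direction, or any unit vector of $U$ if $\widehat z=0$. Put $\overline T=\max\{1,\|\widehat z\|\}$. Then $\|\theta-v\|\le2K_1/t$, and $\overline T$ is within a factor $2K_1$ of $t$.

If $\varphi$ is the angle between $\theta$ and $v$, then under $\pi$,

$$\theta^TX-t=(v^TX-t)\cos\varphi-t(1-\cos\varphi)+\zeta\sin\varphi$$

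with $\zeta$ standard normal. By (4), this has $L^4(\pi)$ norm at most $CK_1^2/t$. By (13), its $L^2(\nu)$ norm is at most $K_2/\overline T$, where $K_2=CK_1^3/\rho_0$.

Apply Lemma A.2 to the single form $\overline T\theta^TX/K_2$, and project the resulting estimates of $t$ onto $[1,t_{\max}]$. One of them satisfies $|T-t|\le K_3/t$, where $1\le K_3=\mathrm{poly}(1/\rho_0)$. Since $T\le2K_3t$, the second bound in (10) follows.

There are $d\,\mathrm{poly}(1/\rho_0)$ cell searches in total, each on $O(t_{\max}^2)$ cells. All other steps use $\mathrm{poly}(d/\rho_0)$ queries. Since $\log t_{\max}\le C(L+\log(1/\eta))$, Lemma A.1 gives the stated counts. □

## B SHORT LISTS OF TEMPLATES

### B.1 Local Correlations Determine a ReLU

Let $K_*$ be the value of $K$ in Lemma 5.1 for $\rho_0=1/2$, and put $t_0=4K_*$. Define two kinds of cones of affine functions:

$$\mathcal C_0=\{w^TX+b:\ b\ge-2t_0\|w\|\},$$

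$$\mathcal C(\theta,T,K)=\{a'(v'^TX-t'):\ a'>0,\ t'\ge0,\ \|v'\|=1,\ \|v'-\theta\|\le K/T,\ |t'-T|\le K/T\}.$$

Associate the event $S=\mathbb R^d$ with $\mathcal C_0$, and $S=\{\theta^TX>T\}$ with the second cone. Let $\Pi$ be orthogonal projection in $L^2$ onto $\{\ell\mathbf 1_S:\ell\text{ affine}\}$.

**Lemma B.1.** *Let $\ell,\ell'$ both belong to $\mathcal C_0$, or both to $\mathcal C(\theta,T,K_*)$ with $T\ge2K_*$. With $\Delta=\ell-\ell'$,*

$$c\|\ell_+-\ell_+'\|\le\|\Delta\mathbf 1_S\|\le C\|\Pi(\ell_+-\ell_+')\|.\tag{14}$$

*Proof.* Under a log-concave law, a nonzero affine function satisfies $\mathbb P(|\Delta|\le s\|\Delta\|)\le Cs$ (Carbery & Wright, 2001). The Gaussian conditioned on $S$ is log-concave. Any event of constant conditional probability therefore carries a constant fraction of $\|\Delta\mathbf 1_S\|^2$.

Put $\ell_s=(1-s)\ell+s\ell'$. Then

$$\langle\ell_+-\ell_+',\Delta\mathbf 1_S\rangle=\int_0^1\mathbb E[\Delta^2\mathbf 1_S\mathbf 1_{\ell_s\ge0}]\,ds.$$

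By Cauchy–Schwarz, the second inequality in (14) follows once $\mathbb P(\ell_s\ge0\mid S)\ge c$ for $s\le1/4$.

For $\mathcal C_0$, order the two functions so that $\|w\|\ge\|w'\|$. For $s\le1/4$, the function $\ell_s$ has weight norm at least $\|w\|/2$ and bias at least $-2t_0\|w\|$. The required probability is at least $\overline\Phi(4t_0)$. The first inequality holds because ReLU is 1-Lipschitz.

For the other cone, write each direction as $\theta\cos\varphi+u\sin\varphi$ with unit $u\perp\theta$. Here $\sin\varphi\le K_*/T$ and $1-\cos\varphi\le K_*^2/(2T^2)\le1/8$. The corresponding affine function is positive whenever $\theta^TX\ge T+C/T$ and $|u^TX|\le1$. Conditionally on $S$, these events hold for both functions with constant probability. This proves the second inequality.

For the first, write $\Delta=c_0+c_1\xi+c_2^TG$, where $\xi=T(\theta^TX-T)$ and $G=P_{\theta^\perp}X$. Given $S$, the variable $\xi$ has bounded mean and variance at least $c$, and $G$ is an independent standard Gaussian. Hence

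$$\|\Delta\mathbf 1_S\|^2\ge c\,\overline\Phi(T)(c_0^2+c_1^2+\|c_2\|^2).$$

Given $\ell=a'(v'^TX-t')>0$, we have $X=(t'+\chi)v'+G'$, where $\mathbb E\chi^2\le C/T^2$ and $G'$ is standard Gaussian on $v'^\perp$. The cone constraints then give conditional second moments at most $C$ for $\xi$, and at most $C\|c_2\|^2$ for $c_2^TG$. Also $\mathbb P(\ell>0)\le C\overline\Phi(T)$. The same holds for $\ell'$. Finally, $(\ell_+-\ell_+')^2\le\Delta^2(\mathbf 1_{\ell>0}+\mathbf 1_{\ell'>0})$. □

### B.2 Proof of Lemma 5.2

For each subspace below, start with a grid of feasible templates with $|b|\le3+Wt_{\max}$ and sufficiently small inverse-polynomial mesh. It has $O(1/\eta)$ parameters, and so has polynomial size for fixed $\eta$.

In each case below, the comparator satisfies the cone constraints with slack. By (9), either $a\ge c\eta\sqrt e$ or its bias is at least $c\eta\sqrt e$. A nearby grid point therefore remains in the cone. To *thin* a set of templates, take a maximal subset separated in $L^2$ at the stated scale. This uses only known Gaussian integrals. The algorithm carries out both of the following constructions.

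**Small signal: $A\le9n$.** Here $B\le16n$. Apply Lemma 5.1 with $\rho_0=\sqrt{\eta/2}$. For each triple use the cone $\mathcal C(\theta,T,K)$, with $H=U$ in version (a) and $H=\operatorname{span}(\theta)$ in version (b). Also use $\mathcal C_0$ with $H=\{0\}$. Keep the templates in the cone with $\|F\|\le3\sqrt B$, and thin them at scale $c\gamma\sqrt B$.

If $t\le t_0$, use $\mathcal C_0$; then (3) gives $J_{\{0\}}\le CA\le Cn$. Otherwise use the triple in (10). Equations (3) and (9) give

$$J_U\le CA/\rho^2\le CB\le Cn,\qquad J_{\operatorname{span}(\theta)}\le CAt^2K^2/T^2\le CK^4n.$$

Since $A\le4B$, the thinned set contains a template satisfying (11).

It remains to bound the list size. For $\mathcal C_0$, apply (14) with $\ell'=0$. The two parameters lie in a ball of radius $C\sqrt B$, so $O(\gamma^{-2})$ templates survive.

In the other cone, write a template as $s(v'^TX-t')_+/\sqrt{A_{t'}}$, with $s\le3\sqrt B$. Moving $t'$, or moving $v'$ along the sphere, at unit speed changes $(v'^TX-t')_+$ at $L^2$ speed $\overline\Phi(t')^{1/2}$. By (3), the normalized function is $CKT$-Lipschitz in these parameters. They range over a set of radius $O(K/T)$. At most $(CK^2/\gamma)^{\dim H+3}$ templates survive.

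**Large signal: $A>9n$.** Now $\mathbb EYf_*\ge2A/3$ and $\sqrt B\le4\sqrt A/3$, so $\rho\ge1/2$. Apply Lemma 5.1 with $\rho_0=1/2$. Process $\mathcal C_0$ and the constantly many cones $\mathcal C(\theta,T,K_*)$ with $T\ge2K_*$. One of them contains the comparator: the first if $t\le t_0$, and the cone from (10) otherwise.

For each cone, use $d+1$ queries to obtain $\widehat y=\widehat\ell\mathbf 1_S$ with $\|\widehat y-\Pi Y\|\le\sqrt e$. Let $H$ be spanned by the gradient of $\widehat\ell$ and, when present, $\theta$. Define

$$E(f)=\|\Pi f-\widehat y\|.$$

Both $E$ and the cone are invariant under orthogonal maps fixing $H$ pointwise. In particular, $E(F_u)$ does not depend on $u$.

We have $E(f_*)\le2\sqrt n$. In the useful cone, apply (14) to $f_*$ and its reflection through $H$. This gives

$$4a^2\|P_{H^\perp}v\|^2\,\mathbb P(S)\le Cn.$$

Since $p\le C\,\mathbb P(S)$, we obtain $J_H\le Cn$.

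Let $F_0$ minimize $E$ over the grid templates in the cone, and instantiate it with any $u$. In the useful cone, $E(F_0)\le3\sqrt n$, so (14) places $F_{0,u}$ within $C\sqrt n$ of $f_*$. One risk query gives a number $n_0\in[R(F_{0,u})+e,\ R(F_{0,u})+2e]$. Since $F_{0,u}$ is feasible, $n\le n_0\le Cn$.

Keep the templates in the cone with $E(F)\le3\sqrt{n_0}$, and thin them at scale $c\gamma\sqrt{n_0}$. In the useful cone, one of them satisfies (11). In every cone, (14) places their affine parts in a ball of radius $C\sqrt{n_0}$ for the norm $\|\,\cdot\,\mathbf 1_S\|$, and separates them by $c\gamma\sqrt{n_0}$. The parameter space has dimension at most four, so $O(\gamma^{-4})$ survive. □

## C MAXIMIZING A POLYNOMIAL FROM FEW MEASUREMENTS

*Proof of Lemma 5.3.* Flatten each $\mathsf T_j$ into a $d\times d^{j-1}$ matrix, and concatenate these into $\mathsf T$. The matrix $M=\mathsf T\mathsf T^T$ has trace at most $D^2$. Put $m=\lceil k^4/\gamma^2\rceil$.

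We first obtain $\widehat M$ with $\|\widehat M-M\|_{\rm op}\le D^2/m$. The deterministic algorithm reads every entry of $\mathsf T$. The randomized algorithm averages $Cm^2$ independent copies of $yy^T$, where $y=\mathsf T\xi$ and $\xi$ is a vector of random signs. Each copy costs $d$ measurements. Since $\mathbb Eyy^T=M$ and $\mathbb E\|y\|^4\le3D^4$, Chebyshev's inequality in Frobenius norm gives success probability $19/20$.

Let $V$ be spanned by the top $m$ eigenvectors of $\widehat M$, or be the whole space if $m\ge d$. For unit $y\perp V$, we have $\|\mathsf T^Ty\|^2\le3D^2/m$. If unit vectors $u,u'$ have the same projection onto $V$, symmetry and telescoping give

$$|P(u)-P(u')|\le\sum_{j=1}^k2j\sqrt{3/m}\,D\le4\gamma D.$$

It therefore suffices to search the unit sphere of $V$ enlarged by one orthogonal direction, when one exists. The polynomial is $k^2D$-Lipschitz on the unit ball. A net of mesh $\gamma/k^2$ loses at most $\gamma D$, and has $2^{\mathrm{poly}(k/\gamma)}$ points.

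The deterministic algorithm evaluates $P$ on this net without further measurements. For the randomized algorithm, write $P(u)=\langle\mathsf t,\Phi(u)\rangle$, where $\mathsf t$ lists all tensor entries and $\Phi(u)=(u^{\otimes j})_{1\le j\le k}$. For a fresh sign vector $\xi$, the product

$$\langle\mathsf t,\xi\rangle\langle\xi,\Phi(u)\rangle$$

has mean $P(u)$ and second moment at most $3kD^2$. Its first factor is one measurement, shared by all $u$. A median of means with $\mathrm{poly}(k/\gamma)$ measurements estimates $P$ on the entire net to error $\gamma D$, with probability $19/20$. Return a net point with largest estimate.

All measurement coefficients lie in $\{0,\pm1\}$. Errors of size $D\gamma^{C}(kd)^{-Ck}$ in the measurements change only the constants above. In Theorem 1.3 we have $D\ge e$, so this accuracy is inverse-polynomial for fixed $\eta$. □
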